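# Minimax Deconvolution Under Radial Symmetry With Anisotropic Errors and Fourier Zeros

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We determine the pointwise minimax rate for radial Sobolev densities of order $\alpha>d/2$ on $\mathbb R^d$, $d\ge2$, observed with additive errors of known law. The rate is governed by the root mean square of the error characteristic function over spheres. We assume that this mean dominates a nonincreasing profile, apart from dips of the size caused by simple zeros. We also assume a matching average upper bound on the characteristic function and finitely many derivatives. The minimax risk at $x_0$ is then of order $h^{2\alpha-1}(|x_0|+h)^{1-d}$, uniformly on bounded sets, with a bandwidth $h$ determined by the profile. This contains the planar rates of Bak and Koo and describes the transition between them. We verify the assumptions for errors uniform on an arbitrary convex body, where $h=N^{-1/(2\alpha+d+1)}$ for $N$ observations, whatever the shape. For some anisotropic errors, symmetry improves the rate even at the origin, and it can turn a logarithmic rate into a polynomial one. In the plane, the result becomes false if double zeros are admitted.

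**INDEX TERMS** Convex body, deconvolution, Hankel transform, minimax risk, radial symmetry, spherical average.

## I. INTRODUCTION

A radially symmetric signal is often measured by an instrument that does not share its symmetry. The errors may arise separately in each coordinate, or be spread uniformly over an aperture. We consider the model

$$Y_n=X_n+\varepsilon_n,\qquad n=1,\dots,N,$$

in $\mathbb R^d$. All the $X_n$ and $\varepsilon_n$ are independent. The $X_n$ have an unknown radial density $f$, and the $\varepsilon_n$ have a known law $\mu$ with characteristic function $\varphi$.

Bak and Koo [1] studied this problem for $d=2$, with $\varphi$ free of zeros and $|\varphi(\gamma)|$ of order $|\gamma|^{-\beta}$ in every direction. For Sobolev smoothness $\alpha>1$, they obtained the squared-error rates

$$N^{-\frac{2\alpha-1}{2\alpha+2\beta}}\ \text{ at a fixed }x_0\ne0,\qquad N^{-\frac{2\alpha-2}{2\alpha+2\beta}}\ \text{ at the origin}.\tag{1}$$

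Direct observation corresponds to $\beta=0$. Their assumption excludes independent Laplace coordinates and the uniform laws on a square or a disk. For non-radial errors, their upper bound further supposes that a kernel can be found that removes the angular dependence of $\varphi$.

This study extends (1) in three directions.

1. We obtain one formula for the minimax rate in every dimension $d\ge2$, for $\alpha>d/2$. It is uniform over bounded sets of points, including points that approach the origin as $N$ grows.
2. We replace pointwise bounds on $\varphi$ by two conditions on averages, (E1) and (E2) below. The decay profile need not be polynomial, and no special kernel is required. The averages reveal a second benefit of symmetry: it can reduce the degree of ill-posedness as well as the dimension.
3. We allow $\varphi$ to have simple zeros on entire spheres, without adding any tail or support condition on $f$. This lets us find the rate for errors uniform on any convex body, with no smoothness or curvature assumption on its boundary.

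Two estimates carry the analysis. The first bounds the second moment of a statistic whose frequencies lie in thin spherical shells. The second shows that the Fourier transform of a convex body and its radial derivative cannot both be small on a sphere.

Section II reviews related work, and Section III fixes notation. Section IV presents the estimator and the minimax bounds. Section V treats particular error laws, and Section VI discusses the scope of the results. All proofs are in the Appendix.

## II. OVERVIEW OF THE LITERATURE

The closest work is [1]. For directly observed elliptical data, univariate rates away from the centre go back to [2] and [3]. Other gains from symmetry are studied in [4] and [5]. Without symmetry, classical deconvolution rates are given in [6], and anisotropic rates in [7].

Zeros of $\varphi$ on the real line are treated in [8], [9], and [10]. The last two papers show that the effect of a zero depends on its multiplicity and on the tails of $f$. In our setting, the required tail bound follows from symmetry and smoothness. Our frequency-dependent threshold is related to the ridge of [8]. Our weighting of directions is the one used to combine channels in heteroscedastic and functional deconvolution [11], [12].

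Lemma 1 is a version of the radial lemma of Strauss [13]. The local estimate in Lemma 2 is of the kind found in [14] and [15]. The sharp upper bound for spherical averages of the Fourier transform of a convex body is due to Podkorytov in the plane and to Brandolini, Hofmann, and Iosevich [16] in general. For lower bounds after averaging over long ranges of radii, see [17]. We need a lower bound at each radius.

The transform of a ball vanishes on spheres, and such zeros are the subject of the Pompeiu problem [18]. The preprint [19] reports other convex examples. The division step in Lemma 7 is classical in that subject. Lemma 8 uses wave packets in the sense of [20]. The minimax lower bounds use Le Cam's two-point method, as in [1] and [6].

## III. PRELIMINARIES

Throughout, $d\ge2$, $\alpha>d/2$, and $Q>0$. Let $\sigma$ be the uniform probability measure on the unit sphere, whose area is $\omega_d$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$ and $\mathcal Fg(\gamma)=\int g(x)e^{i\gamma\cdot x}dx$. The norms of $L_2(\mathbb R^d)$ and $L_2(\sigma)$ are $\|\cdot\|$ and $\|\cdot\|_\sigma$. For a set, $|\cdot|$ denotes Lebesgue measure. Positive constants $c,C$ may change from line to line and never depend on $N$ or $f$.

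Let $\mathcal S^*_\alpha(Q)$ be the class of probability densities with

$$\|\Delta^{\alpha/2}f\|^2=(2\pi)^{-d}\int|\gamma|^{2\alpha}|\mathcal Ff(\gamma)|^2d\gamma\le Q^2.$$

We use their continuous versions. Let $\mathcal S_\alpha(Q)$ be the radial subclass, which for $d=2$ is the class of [1]. The minimax risk is

$$\mathcal R_N(x_0)=\inf_T\sup_{f\in\mathcal S_\alpha(Q)}\mathbb E[T-f(x_0)]^2,$$

where $T$ ranges over all estimators based on $Y_1,\dots,Y_N$. The same quantity for $\mathcal S^*_\alpha(Q)$ is $\mathcal R_N^*(x_0)$.

Let $J(t)=\int e^{it\theta_1}d\sigma(\theta)$ be the normalized Bessel function of order $d/2-1$. By the Hankel expansion [21, Ch. 7],

$$J(t)=\operatorname{Re}\{e^{it}Z(t)\},\qquad |Z^{(k)}(t)|\le C_kt^{-\frac{d-1}2-k},\qquad t\ge1,\tag{2}$$

and $t^{(d-1)/2}Z(t)$ has a nonzero limit. Since $J$ is analytic and $J(0)=1$, it follows that for all $t\ge0$,

$$|J^{(k)}(t)|\le C_k(1+t)^{-\frac{d-1}2},\qquad\int_{5/4}^{7/4}J(tu)^2du\ge c(1+t)^{1-d}.\tag{3}$$

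For radial $f$, write $\mathcal Ff(\gamma)=\Phi(|\gamma|)$. Fourier inversion becomes

$$f(x)=c_d\int_0^\infty\Phi(\rho)J(\rho|x|)\rho^{d-1}d\rho,\qquad c_d=(2\pi)^{-d}\omega_d.\tag{4}$$

Finally, surface area is monotone under inclusion of convex bodies. Hence, for every convex body $K$, point $y$, and $t>0$,

$$\operatorname{area}\{x\in\partial K:|x-y|\le t\}\le\omega_dt^{d-1}.\tag{5}$$

## IV. MINIMAX ESTIMATION THROUGH SPHERICAL AVERAGES

Define $a(\rho)\in L_2(\sigma)$ and its norm by

$$a(\rho)(\theta)=\varphi(\rho\theta),\qquad m(\rho)=\|a(\rho)\|_\sigma.$$

A *profile* is a continuous nonincreasing function $\lambda:[1,\infty)\to(0,1]$ with $\lambda(1)=1$. Put $\ell=\lfloor d/2\rfloor+1$. For a profile $\lambda$ and a constant $M\ge1$, consider the following conditions.

**(E1)** For every interval $I\subset[0,\infty)$ of length one and every $\delta>0$,
$$|\{\rho\in I:m(\rho)\le\delta\lambda(1+\rho)\}|\le M\delta.$$

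**(E2)** The function $\varphi$ is of class $C^\ell$ outside some ball, and for all large $R$ and all multi-indices $|\kappa|\le\ell$,
$$\int_{R\le|\gamma|\le2R}|\partial^\kappa\varphi(\gamma)|^2d\gamma\le MR^d\lambda(R/M)^2.$$

Condition (E1) holds whenever $m(\rho)\ge c\lambda(1+\rho)$, but it also permits infinitely many zeros of $m$. Neither condition requires $\mu$ to have a density.

Let $h\in(0,1]$ be the unique solution of

$$Nh^{2\alpha}\lambda(1/h)^2=1,\qquad\text{and set}\qquad v_N(r)=\frac{h^{2\alpha-1}}{(r+h)^{d-1}}.\tag{6}$$

The characteristic function of $Y_n$ at $\rho\theta$ is $\Phi(\rho)\varphi(\rho\theta)$, so every direction carries information on the same number $\Phi(\rho)$. Where $m(\rho)>0$, least squares over the sphere gives the real, unbiased estimator

$$\widehat\Phi(\rho)=\frac1{Nm(\rho)^2}\sum_{n=1}^N\int e^{i\rho\theta\cdot Y_n}\,\overline{\varphi(\rho\theta)}\,d\sigma(\theta).$$

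We retain the radii in

$$\Omega=\{\rho\ge0:(h(1+\rho))^{2\alpha}\le s(\rho)\},\qquad s(\rho)=\min\Big\{1,\frac{m(\rho)}{\lambda(1+\rho)}\Big\},$$

and define

$$\hat f(x)=c_d\int_\Omega\widehat\Phi(\rho)J(\rho|x|)\rho^{d-1}d\rho.\tag{7}$$

**Theorem 1:** *Assume (E1). There is a constant $C$, depending only on $d,\alpha,Q,M$, such that for all $N\ge1$ and $x_0\in\mathbb R^d$,*

$$\sup_{f\in\mathcal S_\alpha(Q)}\mathbb E[\hat f(x_0)-f(x_0)]^2\le Cv_N(|x_0|).$$

**Theorem 2:** *Assume (E2), and let $r_*<\infty$. There are $c>0$ and $N_0$ such that for all $N\ge N_0$ and $|x_0|\le r_*$,*

$$\mathcal R_N(x_0)\ge cv_N(|x_0|).$$

Under both conditions, (7) is therefore rate optimal simultaneously at all points of a bounded set. We say that the errors have *spherical order* $\beta\ge0$ if both conditions hold with $\lambda(t)=t^{-\beta}$. In that case, uniformly on bounded sets,

$$\mathcal R_N(x_0)\asymp\min\Big\{N^{-\frac{2\alpha-d}{2\alpha+2\beta}},\ |x_0|^{1-d}N^{-\frac{2\alpha-1}{2\alpha+2\beta}}\Big\}.\tag{8}$$

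The slow rate at the origin persists on a ball of radius comparable to $h$. Outside this ball, the risk decreases as $|x_0|^{1-d}$.

## V. DECONVOLUTION UNDER PARTICULAR ERROR LAWS

### A. CASE 1: COMPARABLE DECAY IN ALL DIRECTIONS

Direct observations have spherical order zero, so (8) contains Theorems 1 and 2 of [1]. Conditions (D1) and (D2) of [1] imply $m(\rho)\ge c(1+\rho)^{-\beta}$. Thus (7) attains the bounds stated in Theorems 4 and 6 there. For radial errors, condition (DL-7) of [1] implies (E2), which gives Theorem 5 there.

The estimator proposed in [1] for non-radial errors depends only on the radii $|Y_n|$. The next result shows that the angles cannot be discarded in general, even when $|\varphi|$ is radial.

**Proposition 1:** *Let $\varphi(\gamma)=e^{i\gamma_1}\langle\gamma\rangle^{-\beta}$ with $\beta>0$. These errors have spherical order $\beta$. At any fixed $x_0$ and for large $N$, every estimator based on $|Y_1|,\dots,|Y_N|$ has maximal risk at least a constant times the right side of (8), with $\beta$ replaced by $\beta+(d-1)/2$.*

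Supersmooth errors, which are set aside in [1], also fit the theorems. For nondegenerate normal errors, take $\lambda(t)=e^{-b(t^2-1)}$, where $2b$ is the largest eigenvalue of the covariance matrix. Then $m(\rho)\ge\lambda(1+\rho)$, condition (E2) holds for large $M$, and $h\asymp(\log N)^{-1/2}$. The rate is $(\log N)^{-(\alpha-1/2)}$ at a fixed $x_0\ne0$ and $(\log N)^{-(\alpha-d/2)}$ at the origin.

### B. CASE 2: INDEPENDENT COORDINATES

**Proposition 2:** *Let the error coordinates be independent, with characteristic functions $\varphi_j\in C^\ell(\mathbb R)$. Suppose that for some $b>1/2$,*

$$|\varphi_j^{(k)}(t)|\le C\langle t\rangle^{-b}\quad(1\le j\le d,\ 0\le k\le\ell),\qquad|\varphi_1(t)|\ge c\langle t\rangle^{-b}.$$

*Then the errors have spherical order $b+(d-1)/2$.*

Thus the least smooth coordinate determines the rate. Without symmetry, a single cone of fast decay is enough to limit it.

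**Proposition 3:** *Suppose that (E2) holds for a profile $\lambda_*$ when the integral is restricted to a fixed nonempty open cone. Let $h_*$ solve (6) for $\lambda_*$. Then, at every fixed $x_0$, $\mathcal R^*_N(x_0)\ge ch_*^{2\alpha-d}$ for large $N$.*

Applying Proposition 3 to a narrow cone around $(1,\dots,1)$ gives the last column below. The middle column follows from Proposition 2 and from Theorem 3 in the next subsection.

| Independent error coordinates | Order of $\mathcal R_N(0)$ | Lower bound for $\mathcal R_N^*(0)$ |
|---|---|---|
| All Laplace | $N^{-\frac{2\alpha-d}{2\alpha+d+3}}$ | $N^{-\frac{2\alpha-d}{2\alpha+4d}}$ |
| One Laplace, the others normal | $N^{-\frac{2\alpha-d}{2\alpha+d+3}}$ | $(\log N)^{-(\alpha-d/2)}$ |
| All uniform on $[-1,1]$ | $N^{-\frac{2\alpha-d}{2\alpha+d+1}}$ | $N^{-\frac{2\alpha-d}{2\alpha+2d}}$ |

In each row, symmetry strictly improves the rate at the origin. No such gain occurs in the setting of [1].

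### C. CASE 3: ERRORS UNIFORM ON A CONVEX BODY

The pointwise behavior of $\varphi$ now depends strongly on the shape. For a cube, the decay varies with the direction. For a ball, $\varphi$ vanishes on infinitely many spheres. Under radial symmetry, neither feature affects the rate.

**Theorem 3:** *Let $\mu$ be uniform on a compact convex set $K\subset\mathbb R^d$ with nonempty interior. Then the errors have spherical order $(d+1)/2$. Consequently, uniformly on bounded sets,*

$$\mathcal R_N(x_0)\asymp\min\Big\{N^{-\frac{2\alpha-d}{2\alpha+d+1}},\ |x_0|^{1-d}N^{-\frac{2\alpha-1}{2\alpha+d+1}}\Big\},$$

*and (7) attains this rate. The constants may depend on $K$.*

### D. CASE 4: MULTIPLE ZEROS

**Proposition 4:** *Let the error be the sum of $q$ independent vectors uniform on the unit ball. Let $\rho_0$ be the radius of a sphere on which $\varphi$ vanishes. If $J(\rho_0|x_0|)\ne0$, then $\mathcal R_N(x_0)\ge cN^{-(d+1)/(2q)}$ for large $N$.*

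Take $d=q=2$ and $\lambda(t)=t^{-3}$. By Theorem 3 and Lemma 6, these errors satisfy (E2), and they satisfy (E1) with $M\sqrt\delta$ in place of $M\delta$. For $\alpha>11$, the lower bound $N^{-3/4}$ is of larger order than $N^{-(2\alpha-1)/(2\alpha+6)}$. Hence, in the plane, no estimator extends Theorem 1 to double zeros for all $\alpha$.

## VI. DISCUSSION

Radial symmetry allows averaging over spheres in two places. Averaging in space produces the factor $(|x_0|+h)^{1-d}$ and brings no gain at the origin. Averaging in frequency replaces $|\varphi|$ by $m$, and its benefit is present at every point.

The centre of symmetry, the error law, and $\alpha$ are assumed known, and we have not treated adaptation. The upper bound holds on all of $\mathbb R^d$, but we claim optimality only on bounded sets. We also leave open the smallest power of $\delta$ that can be allowed in (E1) for all $\alpha$. The power one suffices, while Proposition 4 rules out the power $1/q$ for integers $q>(d+1)/2$.

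## APPENDIX: PROOFS

### A. PROOF OF THEOREM 1

In this subsection, $f\in\mathcal S_\alpha(Q)$, $p=2\alpha/(2\alpha+1)$, and constants depend only on $d,\alpha,Q,M$. By (3), for $r\ge0$ and $\rho>0$,

$$J(\rho r)^2\rho^{d-1}\le C(r+1/\rho)^{1-d}\le C(r+h)^{1-d}\max(1,h\rho)^{d-1}.\tag{9}$$

Since $|\Phi|\le1$, the Sobolev bound gives $\int\Phi^2(1+\rho)^{2\alpha}\rho^{d-1}d\rho\le C$. By the Cauchy–Schwarz inequality, for measurable $U\subset[0,\infty)$,

$$\Big(\int_U|\Phi(\rho)J(\rho r)|\rho^{d-1}d\rho\Big)^2\le C\int_U(1+\rho)^{-2\alpha}(r+1/\rho)^{1-d}d\rho.\tag{10}$$

**Lemma 1:** *We have $f(x)\le C(1+|x|)^{-p}$.*

*Proof:* Equations (4) and (10) show that $f\le C$, because $2\alpha>d$. Let $r=|x|\ge1$ and $L\ge1$. Choose a radial Schwartz function $\chi$ with $0\le\mathcal F\chi\le1$ and $\mathcal F\chi=1$ on the unit ball. Put $\chi_L=L^d\chi(L\,\cdot)$. By (5), uniformly in $y$,

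$$\int|\chi_L(r\theta-y)|d\sigma(\theta)\le CL^d\sum_{k\ge0}2^{-kd}\Big(\frac{2^k}{Lr}\Big)^{d-1}\le\frac{CL}r.$$

The function $f*\chi_L$ is radial and $\int f=1$, so $|f*\chi_L(x)|\le CL/r$. Applying (10) to $U=[L,\infty)$ gives

$$|f(x)-f*\chi_L(x)|\le Cr^{-1/2}L^{1/2-\alpha}.$$

With $L=r^{1/(2\alpha+1)}$, both bounds are $Cr^{-p}$. □

**Lemma 2:** *Let $0<\delta\le1$, and let $U\subset[0,\infty)$ satisfy $|U\cap I|\le M\delta$ for every unit interval $I$. If $G\in L_1\cap L_2$ vanishes outside $\{\gamma:|\gamma|\in U\}$, then, for every error law,*

$$\mathbb E|\mathcal FG(Y_1)|^2\le C\delta^p\|G\|^2.$$

*Proof:* Conditioning on $\varepsilon_1$ multiplies $G$ by $e^{i\gamma\cdot\varepsilon_1}$, which leaves $|G|$ unchanged. It therefore suffices to bound $\int|\mathcal FG|^2f$.

Choose a Schwartz function $\chi\ge0$ with $\chi\ge1$ on the unit ball and $\mathcal F\chi$ supported in the ball of radius $1/2$. For $R\ge1$,

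$$\int_{|x|\le R}|\mathcal FG|^2\le\int|\mathcal FG(x)|^2\chi(x/R)dx=\iint G(\gamma)\overline{G(\gamma')}R^d\mathcal F\chi(R(\gamma-\gamma'))\,d\gamma\,d\gamma'.$$

In a ball of radius $1/(2R)$, the values of $|\gamma'|$ lie in a unit interval. By polar coordinates and (5), the part of such a ball where $|\gamma'|\in U$ has volume at most $C\delta R^{1-d}$. Schur's test bounds the double integral by $CR\delta\|G\|^2$. Together with the Plancherel identity, this gives

$$\int_{|x|\le R}|\mathcal FG|^2\le C\min(R\delta,1)\|G\|^2.$$

Since $0<p<1$, Lemma 1 yields

$$\int|\mathcal FG|^2f\le C\|G\|^2\sum_{k\ge0}2^{-kp}\min(2^k\delta,1)\le C\delta^p\|G\|^2.\qquad\square$$

From now on, let $r=|x_0|$.

**Lemma 3:** *Under (E1), $|\mathbb E\hat f(x_0)-f(x_0)|^2\le Cv_N(r)$.*

*Proof:* Since $\mathbb E\widehat\Phi=\Phi$ on $\Omega$, equations (4), (9), and (10) bound the squared bias by

$$C(r+h)^{1-d}\int_{[0,\infty)\setminus\Omega}(1+\rho)^{-2\alpha}\max(1,h\rho)^{d-1}d\rho.$$

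The range $1+\rho>1/h$ contributes at most $\int_{1/h}^\infty t^{-2\alpha}(ht)^{d-1}dt=Ch^{2\alpha-1}$ to the integral.

Every other point outside $\Omega$ satisfies $m(\rho)<(h(1+\rho))^{2\alpha}\lambda(1+\rho)$. By (E1), such points with $k\le1+\rho<k+1$ form a set of measure at most $M(2hk)^{2\alpha}$. Their total contribution is at most

$$\sum_{1\le k\le1/h}k^{-2\alpha}M(2hk)^{2\alpha}\le Ch^{2\alpha-1}.\qquad\square$$

**Lemma 4:** *Under (E1), $\operatorname{Var}\hat f(x_0)\le Cv_N(r)$.*

*Proof:* For $j\ge0$, let $\Omega_j=\{\rho\in\Omega:2^{-j-1}<s(\rho)\le2^{-j}\}$. Only finitely many of these sets are nonempty. We have

$$\hat f(x_0)=\frac1N\sum_{n=1}^N\sum_j\mathcal FG_j(Y_n),\qquad G_j(\gamma)=\frac{\mathbf 1_{\Omega_j}(|\gamma|)J(r|\gamma|)\overline{\varphi(\gamma)}}{(2\pi)^dm(|\gamma|)^2}.$$

For each unit interval $I$, we have $|\Omega_j\cap I|\le M2^{-j}$. This follows from (E1) if $j\ge1$ and is trivial if $j=0$. On $\Omega_j$, moreover, $1+\rho\le h^{-1}2^{-j/(2\alpha)}$. Hence

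$$|\Omega_j|\le Mh^{-1}2^{-j-j/(2\alpha)},\qquad m\ge2^{-j-1}\lambda(1/h)\ \text{ on }\Omega_j.$$

By (9) and (6),

$$\|G_j\|^2=C\int_{\Omega_j}\frac{J(\rho r)^2\rho^{d-1}}{m(\rho)^2}d\rho\le\frac{C\,2^{j-j/(2\alpha)}}{(r+h)^{d-1}h\lambda(1/h)^2}=CNv_N(r)2^{j-j/(2\alpha)}.$$

Lemma 2 with $\delta=2^{-j}$ now gives

$$\mathbb E|\mathcal FG_j(Y_1)|^2\le CNv_N(r)\,2^{-j/(2\alpha(2\alpha+1))}.$$

The square roots form a convergent geometric series. Minkowski's inequality gives $\mathbb E|\sum_j\mathcal FG_j(Y_1)|^2\le CNv_N(r)$, and independence of the $Y_n$ proves the claim. □

#### 1) PROOF OF THEOREM 1

Add the bounds of Lemmas 3 and 4. □

### B. PROOFS OF THEOREM 2 AND PROPOSITION 3

We use the two-point bound [22, Theorem 2.2] in the following form. If $f_0,f_1$ belong to a class and $\chi^2(f_1*\mu,f_0*\mu)\le1/N$, then the minimax risk at $x_0$ over that class is at least $c|f_1(x_0)-f_0(x_0)|^2$, where $c$ is absolute.

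**Lemma 5:** *Let $R\ge1$. Let $D$ be smooth and supported in $\{R\le|\gamma|\le2R\}$, with $D(-\gamma)=\overline{D(\gamma)}$. Suppose that $\varphi$ is $C^\ell$ near $\operatorname{supp}D$ and that*

$$\max_{|\kappa|\le2\ell}\|\partial^\kappa D\|_\infty\le C_1,\qquad\max_{|\kappa|\le\ell}\int_{\operatorname{supp}D}|\partial^\kappa\varphi|^2\le\frac{C_1R^{2\alpha+d}}N.$$

*Then $\mathcal R_N^*(x_0)\ge cR^{-2\alpha-d}|\mathcal F^{-1}D(x_0)|^2$, where $c$ depends only on $d,\alpha,Q,\mu,C_1$. If $D$ is radial, the same bound holds for $\mathcal R_N(x_0)$.*

*Proof:* Since $2\ell>d$, there is a density $f_0$ proportional to $\langle x/L\rangle^{-2\ell}$. Fix $L$ so large that $f_0\in\mathcal S_\alpha(Q/2)$. The inequality $\langle y-z\rangle\le\sqrt2\langle y\rangle\langle z\rangle$ shows that both $f_0$ and $f_0*\mu$ are at least $c\langle\cdot\rangle^{-2\ell}$.

Let $\psi=c_0R^{-\alpha-d/2}\mathcal F^{-1}D$. This function is real and has integral zero. It satisfies $\|\Delta^{\alpha/2}\psi\|\le Cc_0$ and

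$$\langle x\rangle^{2\ell}|\psi(x)|\le C\sum_{|\kappa|\le2\ell}\int|\partial^\kappa\mathcal F\psi|\le Cc_0R^{d/2-\alpha}\le Cc_0.$$

For small $c_0$, therefore, $f_1=f_0+\psi$ belongs to $\mathcal S^*_\alpha(Q)$. It is radial if $D$ is. By the Plancherel identity and the Leibniz rule,

$$\chi^2(f_1*\mu,f_0*\mu)\le C\int\langle y\rangle^{2\ell}(\psi*\mu)^2\le C\sum_{|\kappa|\le\ell}\|\partial^\kappa(\varphi\mathcal F\psi)\|^2\le\frac{Cc_0^2}N.$$

Decrease $c_0$ if necessary and apply the two-point bound. □

#### 1) PROOF OF THEOREM 2

Take $R=M/h$, which tends to infinity with $N$. Fix $\zeta\in C_c^\infty((1,2))$ with $\zeta\ge0$ and $\zeta=1$ on $[5/4,7/4]$. Set

$$D(\gamma)=(1+rR)^{\frac{d-1}2}\zeta(|\gamma|/R)J(r|\gamma|).$$

By (3), each derivative of $D$ is bounded uniformly in $R\ge1$ and $r\le r_*$. The integral condition of Lemma 5 follows from (E2), because $\lambda(R/M)^2=h^{-2\alpha}/N\le R^{2\alpha}/N$. By (4) and (3),

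$$\mathcal F^{-1}D(x_0)=c_dR^d(1+rR)^{\frac{d-1}2}\int\zeta(u)J(rRu)^2u^{d-1}du\ge cR^d(1+rR)^{-\frac{d-1}2}.$$

Lemma 5 gives $\mathcal R_N(x_0)\ge cR^{1-2\alpha}(r+1/R)^{1-d}\ge cv_N(r)$. □

#### 2) PROOF OF PROPOSITION 3

Since $\varphi(-\gamma)=\overline{\varphi(\gamma)}$, the assumed bound also holds on the opposite cone. Choose a smooth, even, nonzero $\zeta_*\ge0$ supported in the part of the two cones where $1<|\gamma|<2$. Apply Lemma 5 with $R=M/h_*$ and $D(\gamma)=\zeta_*(\gamma/R)e^{i\gamma\cdot x_0}$. Here $\mathcal F^{-1}D(x_0)=cR^d$, which gives the result. □

### C. PROOFS OF PROPOSITIONS 1 AND 2

#### 1) PROOF OF PROPOSITION 1

The function $\langle\gamma\rangle^{-\beta}$ is the characteristic function of a gamma variance mixture of normal laws. We have $m(\rho)=\langle\rho\rangle^{-\beta}$ and $|\partial^\kappa\varphi|\le C_\kappa\langle\gamma\rangle^{-\beta}$, so the spherical order is $\beta$.

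Let $O$ be an independent Haar-distributed orthogonal matrix. Since $X_1$ is radial, $|X_1+\varepsilon_1|$ and $|X_1+O\varepsilon_1|$ have the same law. An estimator based on radii thus has the same risk under the error $O\varepsilon_1$, whose characteristic function is $J(|\gamma|)\langle\gamma\rangle^{-\beta}$. By (3), this function satisfies (E2) with $\lambda(t)=t^{-\beta-(d-1)/2}$. Apply Theorem 2. □

#### 2) PROOF OF PROPOSITION 2

Put $\beta=b+(d-1)/2$. Choose $t_0>0$ such that $|\varphi_j|\ge1/2$ on $[-t_0,t_0]$ for all $j$. The set of $\theta$ with $|\rho\theta_j|\le t_0$ for all $j\ge2$ has $\sigma$-measure at least $c(1+\rho)^{1-d}$. On this set, $|\varphi(\rho\theta)|\ge c(1+\rho)^{-b}$. Thus $m(\rho)\ge c(1+\rho)^{-\beta}$, which gives (E1).

If $|\gamma|\ge R$, some coordinate has modulus at least $R/\sqrt d$. Since $2b>1$, for $|\kappa|\le\ell$,

$$\int_{|\gamma|\ge R}|\partial^\kappa\varphi|^2\le C\int_{|\gamma|\ge R}\prod_j\langle\gamma_j\rangle^{-2b}d\gamma\le CR^{1-2b}=CR^{d-2\beta}.$$

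This gives (E2). □

### D. PROOF OF THEOREM 3

We first give a criterion for bounded errors. For such errors, $\rho\mapsto a(\rho)$ is a smooth map into $L_2(\sigma)$.

**Lemma 6:** *Let $\mu$ have compact support, let $\lambda(t)=t^{-\beta}$, and suppose that $m(\rho)\le C(1+\rho)^{-\beta}$. Then (E2) holds. If also*

$$\|a(\rho)\|_\sigma+\|a'(\rho)\|_\sigma\ge c(1+\rho)^{-\beta},\qquad\rho\ge0,\tag{11}$$

*then (E1) holds.*

*Proof:* Compact support gives $\partial^\kappa\varphi=\varphi*\xi_\kappa$ for a Schwartz function $\xi_\kappa$. Split $\varphi$ into its restriction to $\{R/2\le|\gamma|\le4R\}$ and a remainder. The restriction has squared norm at most $CR^{d-2\beta}$, and Young's inequality gives the same bound after convolution. The remainder is bounded by one, so its convolution with $\xi_\kappa$ is $O(R^{-k})$ on $\{R\le|\gamma|\le2R\}$ for every $k$. This proves (E2).

The definition of $a$ extends to negative $\rho$, with $\|a(-\rho)\|_\sigma=\|a(\rho)\|_\sigma$. We have $a=a*\xi$ for a Schwartz function $\xi$ on $\mathbb R$ whose Fourier transform equals one on a sufficiently large interval about zero. Hence $a''=a*\xi''$, and $\|a''(\rho)\|_\sigma\le C(1+\rho)^{-\beta}$ for $\rho\ge0$.

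On $I=[\rho_1,\rho_1+1]$, put $\tilde a=(1+\rho_1)^\beta a$. With constants independent of $I$,

$$\|\tilde a\|_\sigma+\|\tilde a'\|_\sigma\ge2c_1,\qquad\|\tilde a''\|_\sigma\le C_2.$$

The set in (E1) is contained in $U=\{\rho\in I:\|\tilde a(\rho)\|_\sigma\le\delta\}$. If $\delta\ge c_1$, then $|U|\le\delta/c_1$.

Suppose that $\delta<c_1$. Divide $I$ into a bounded number of intervals of length at most $c_1/C_2$. If $\rho,\rho'\in U$ lie in the same piece, then $\|\tilde a'(\rho)\|_\sigma\ge c_1$, and Taylor's formula gives

$$2\delta\ge\|\tilde a(\rho')-\tilde a(\rho)\|_\sigma\ge c_1|\rho'-\rho|-\tfrac12C_2|\rho'-\rho|^2\ge\tfrac12c_1|\rho'-\rho|.$$

Each piece thus meets $U$ in measure at most $4\delta/c_1$, which proves (E1). □

In the next two lemmas, $\mu$ is uniform on $K$.

**Lemma 7:** *There is no $\rho\ge0$ with $a(\rho)=a'(\rho)=0$.*

*Proof:* Suppose there is. Then $\rho>0$, because $a(0)=1$. Let $F=\mathcal F\mathbf 1_K$, an entire function on $\mathbb C^d$, and let $P(z)=\rho^2-\sum_jz_j^2$.

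For $d\ge2$, the quadric $\{P=0\}$ is a connected complex manifold on which $\nabla P\ne0$. It contains the real sphere as a totally real submanifold of maximal dimension. An entire function vanishing on that sphere therefore vanishes on the quadric and is divisible by $P$. Thus $F/P$ is entire. It also vanishes on the sphere, since the radial derivative of $F$ does. Hence $F/P^2$ is entire.

We use the division theorem [23, Theorem 7.3.2]: if the Fourier transform of a compactly supported distribution, divided by a polynomial, is entire, then the quotient is the transform of a compactly supported distribution whose support has the same convex hull. Consequently,

$$u_1=\mathcal F^{-1}(F/P),\qquad u_2=\mathcal F^{-1}(F/P^2)$$

are supported in $K$. Both are real and belong to $L_2$. Evaluating their transforms at zero and using the Plancherel identity, we find

$$\int_Ku_1=\frac{|K|}{\rho^2},\qquad\int u_1^2=(2\pi)^{-d}\int\frac{|F|^2}{P^2}=\int_Ku_2=\frac{|K|}{\rho^4}.$$

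It follows that $\|\mathbf 1_K-\rho^2u_1\|^2=|K|-2|K|+|K|=0$. Thus $PF=\rho^2F$, that is, $|\gamma|^2F(\gamma)=0$ on $\mathbb R^d$. This contradicts the continuity of $F$ and $F(0)=|K|>0$. □

**Lemma 8:** *We have $\liminf_{\rho\to\infty}\rho^{d+1}\big(\|a(\rho)\|_\sigma^2+\|a'(\rho)\|_\sigma^2\big)>0$.*

*Proof:* We test $a$ and $a'$ against wave packets that follow normal chords of $K$. A suitable combination of the two cancels the contribution from the far end of the chord.

*Step 1: The packets.* By Alexandrov's theorem [24, Ch. 2], almost every $x\in\partial K$ has a unique outer unit normal $\nu=\nu_x$, and the boundary has a second-order expansion there. Let $\pi_x$ be the orthogonal projection onto $\nu^\perp$, and let $K_x=\pi_x(K-x)$. Write

$$K=\{x+y+t\nu:y\in K_x,\ t_-(y)\le t\le t_+(y)\}.$$

Uniqueness of the normal implies that $0$ is interior to $K_x$. As $y\to0$,

$$t_+(y)=-\tfrac12\,y\cdot H_xy+o(|y|^2),\qquad t_-(y)\to-w_x,\tag{12}$$

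where $H_x$ is symmetric and $0<w_x\le\operatorname{diam}K$. Choose $\Lambda>0$ and a measurable set $\Gamma$ of such points, of positive surface measure, on which $\|H_x\|\le\Lambda$.

Fix a real radial function $g\in C_c^\infty(\mathbb R^{d-1})$ with

$$\mathcal Fg\ge0,\qquad\int\mathcal Fg=1,\qquad\int|u|^2\mathcal Fg(u)du\le1/\Lambda.\tag{13}$$

A dilate of the normalized self-convolution of a radial bump has these properties. Since $g$ is radial, we may regard it as a function on each $\nu^\perp$. For $x\in\Gamma$ and large $\rho$, define

$$e_x(\theta)=g(\sqrt\rho\,\pi_x\theta)\,e^{-i\rho\theta\cdot x}\,\mathbf 1\{\theta\cdot\nu>0\}.$$

On its support, use the coordinate $\eta=\sqrt\rho\,\pi_x\theta\in\operatorname{supp}g$. Then

$$\theta=\frac\eta{\sqrt\rho}+\tau\nu,\qquad\tau=\sqrt{1-|\eta|^2/\rho},\qquad d\sigma=\frac{d\eta}{\omega_d\,\rho^{(d-1)/2}\,\tau}.$$

The functions $\tau$, $\tau^{-1}$, and $q_\rho(\eta)=\rho(1-\tau)$ are bounded on $\operatorname{supp}g$, as is each of their derivatives, uniformly for large $\rho$.

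*Step 2: Almost orthogonality.* We claim that for every $\xi\in L_2(\sigma)$,

$$\int_\Gamma\Big|\int\xi\,e_x\,d\sigma\Big|^2dS(x)\le C\rho^{1-d}\|\xi\|_\sigma^2,\tag{14}$$

where $dS$ is surface measure.

The integral $\int e_x\overline{e_{x'}}\,d\sigma$ vanishes unless $|\nu_x-\nu_{x'}|\le C\rho^{-1/2}$. In that case, convexity gives

$$0\le\nu_x\cdot(x-x')\le(\nu_x-\nu_{x'})\cdot(x-x'),$$

so $|\pi_x(x-x')|\ge|x-x'|/2$ for large $\rho$.

In the coordinate $\eta$ attached to $x$, the integrand is, up to a constant of modulus one, the product of $e^{-i\sqrt\rho\,\eta\cdot(x-x')}$ and

$$\omega_d^{-1}\rho^{-\frac{d-1}2}\,\tau^{-1}g(\eta)\,g(\pi_{x'}\eta+\tau\sqrt\rho\,\pi_{x'}\nu_x)\,e^{iq_\rho(\eta)\nu_x\cdot(x-x')}.$$

Since $|\sqrt\rho\,\pi_{x'}\nu_x|\le C$, each derivative of this amplitude is $O(\rho^{-(d-1)/2})$. Integration by parts yields

$$\Big|\int e_x\overline{e_{x'}}\,d\sigma\Big|\le C\rho^{-\frac{d-1}2}(1+\sqrt\rho\,|x-x'|)^{-d}.$$

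By (5), the integral of the right side over $x'\in\partial K$ is at most $C\rho^{1-d}$. Schur's test for this Gram kernel proves (14).

Now put

$$T_\rho(x)=\int e_x(\theta)\int_K\big(w_x+\theta\cdot(z-x)\big)e^{i\rho\theta\cdot z}dz\,d\sigma(\theta).$$

The inner integral equals $|K|\{(w_x-\theta\cdot x)a(\rho)(\theta)-ia'(\rho)(\theta)\}$. Apply (14) to $a(\rho)$, to $a'(\rho)$, and to the functions $\theta_ja(\rho)$. Since $x$ and $w_x$ are bounded,

$$\int_\Gamma|T_\rho|^2dS\le C\rho^{1-d}\big(\|a(\rho)\|_\sigma^2+\|a'(\rho)\|_\sigma^2\big).\tag{15}$$

*Step 3: The limit for one packet.* Fix $x\in\Gamma$ and substitute $z=x+u/\sqrt\rho+t\nu$. Then $\theta\cdot(z-x)=\eta\cdot u/\rho+t\tau$. Integrating exactly in $t$ gives

$$i\omega_d\rho^dT_\rho(x)=\int_{\sqrt\rho K_x}\Big[W_\rho\big(u,t_+(u/\sqrt\rho)\big)-W_\rho\big(u,t_-(u/\sqrt\rho)\big)\Big]du,$$

where

$$W_\rho(u,t)=e^{i\rho t}\int\frac{g(\eta)}{\tau^2}\Big(w_x+t\tau+\frac{\eta\cdot u+i}\rho\Big)e^{i\eta\cdot u-itq_\rho(\eta)}d\eta.$$

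Integration by parts in $\eta$ shows that $|W_\rho(u,t)|\le C\langle u\rangle^{-d}$, uniformly for large $\rho$ and $|t|\le\operatorname{diam}K$. This bound is integrable on $\nu^\perp$.

Fix $u$ and let $\rho\to\infty$. By (12), $w_x+t_-(u/\sqrt\rho)\tau\to0$, so the term at $t_-$ tends to zero. The term at $t_+$ tends to $w_xe^{-iu\cdot H_xu/2}\mathcal Fg(u)$. By dominated convergence,

$$i\omega_d\rho^dT_\rho(x)\longrightarrow w_x\int e^{-iu\cdot H_xu/2}\mathcal Fg(u)du.$$

By (13), the last integral differs from one by at most $1/2$. Fatou's lemma gives

$$\liminf_{\rho\to\infty}\rho^{2d}\int_\Gamma|T_\rho|^2dS\ge\frac1{4\omega_d^2}\int_\Gamma w_x^2\,dS(x)>0.$$

Combining this with (15) proves the lemma. □

#### 1) PROOF OF THEOREM 3

The theorem of [16] states that, for every bounded convex set $K\subset\mathbb R^d$,

$$\int|\mathcal F\mathbf 1_K(\rho\theta)|^2d\sigma(\theta)\le C_K\rho^{-d-1}.$$

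Since $m\le1$, this gives $m(\rho)\le C(1+\rho)^{-\beta}$ with $\beta=(d+1)/2$. Lemma 8 proves (11) for large $\rho$. Lemma 7 and continuity prove it on the remaining compact interval. Lemma 6 now gives (E1) and (E2), and Theorems 1 and 2 give the rate. □

### E. PROOF OF PROPOSITION 4

Let $L=N^{1/(2q)}$, and let $\zeta$ be as in the proof of Theorem 2. Define a real radial function $\psi$ by

$$\mathcal F\psi(\gamma)=c_0L^{-\frac{d-1}2}\zeta\big(L(|\gamma|-\rho_0)\big).$$

Then $\int\psi=0$ and $\|\Delta^{\alpha/2}\psi\|^2\le Cc_0^2L^{-d}$. By (4),

$$\psi(x)=c_dc_0L^{-\frac{d+1}2}\int\zeta(u)J\big((\rho_0+u/L)|x|\big)(\rho_0+u/L)^{d-1}du.$$

Since $J(\rho_0|x_0|)\ne0$, we have $|\psi(x_0)|\ge cc_0L^{-(d+1)/2}$ for large $N$.

Use (3) for $|x|\le L$. For $|x|>L$, use (2) and integrate by parts $d$ times in $u$. This gives

$$|\psi(x)|\le Cc_0\,p_L(x),\qquad p_L(x)=L^{-\frac{d+1}2}\langle x\rangle^{-\frac{d-1}2}\langle x/L\rangle^{-d}.$$

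Polar coordinates show that $\int p_L\asymp1$ and $\|p_L\|^2\le CL^{-d}$. Moreover, $|\partial^\kappa p_L|\le C_\kappa p_L$. Hence $f_0=p_L/\int p_L$ and $f_1=f_0+\psi$ belong to $\mathcal S_\alpha(Q)$ for small $c_0$ and large $N$.

Since $\langle x\rangle\le L\langle x/L\rangle$ and the errors are bounded,

$$f_0*\mu(y)\ge cL^{-d}\langle y/L\rangle^{-2d}.$$

The smooth function $\varphi$ vanishes to order at least $q$ on the sphere of radius $\rho_0$. On the support of $\mathcal F\psi$, which has volume $O(1/L)$, we therefore have $|\partial^\kappa\varphi|\le CL^{|\kappa|-q}$. The Plancherel identity gives

$$\chi^2(f_1*\mu,f_0*\mu)\le CL^d\sum_{|\kappa|\le d}L^{-2|\kappa|}\|\partial^\kappa(\varphi\mathcal F\psi)\|^2\le Cc_0^2L^{-2q}=\frac{Cc_0^2}N.$$

For small $c_0$, the two-point bound yields $\mathcal R_N(x_0)\ge cL^{-d-1}=cN^{-(d+1)/(2q)}$. □
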